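# Learning in Almost Every Large Game Can Be Arbitrarily Complex

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning dynamics can imitate any dynamical system if the game is designed for that purpose, and simulations have long suggested that chaos also arises without design. Whether complex attractors occur in a typical game has lacked a proof. We show that they do. Fix any hyperbolic attractor of a map in Euclidean space. With probability tending to one, the replicator dynamics of an $n\times n$ game with independent Gaussian payoffs has an attractor whose return map is conjugate to it. Any other smooth map with a trapping region is reproduced to any given precision. Multiplicative weights has chaotic attractors in the same games, at all step sizes up to any fixed bound. The proof treats the learner as a softmax attention head whose control points are the actions. We program this head so that it survives perturbations of the payoffs, and then find stable copies of it inside a random matrix.

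## 1 Introduction

Multiplicative weights and its continuous-time limit, the replicator dynamics, are the basic models of learning by self-play. Their regret guarantees constrain time averages but say little about the iterates, which can be chaotic even in small games (Arneodo et al., 1982; Sato et al., 2002).

Is such behavior a feature of special payoffs, or of most games? Opper and Diederich (1992), Galla and Farmer (2013) and Sanders et al. (2018) studied learning in Gaussian games and argued that complex dynamics is common. Their evidence comes from simulations and non-rigorous mean-field calculations. Rigorous work on large random matrix games has concentrated on equilibria. Bárány et al. (2007) found Nash equilibria with small supports, and Hart et al. (2008) found evolutionarily stable strategies supported on two actions. Proofs of chaos rely on structure, such as congestion games with large steps (Palaiopanos et al., 2017) or volume expansion in zero-sum games (Cheung and Piliouras, 2019).

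The nearest results to ours are universality theorems in the tradition of Smale (1976). Kozlov and Vakulenko (2013) realize hyperbolic dynamics in low-rank Lotka–Volterra systems. Andrade et al. (2021, 2023) show that the replicator dynamics can approximate any flow for a finite time and can simulate Turing machines. These constructions tailor the payoffs and work on an invariant submanifold, which a perturbation of the game can destroy. They therefore do not apply to a random game.

Our starting point comes from the theory of prompting. Petrov et al. (2024) showed that one frozen attention head can approximate any continuous function on a sphere, because its prefix supplies the control points of an exponential kernel. The replicator dynamics is such a head. The actions are its control points, and the initial weights act as a prompt that selects among them. Our contributions are as follows:

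1. In a random game of fixed rank, learning from uniform weights follows any prescribed vector field with probability bounded away from zero (Section 3).
2. Every hyperbolic attractor occurs throughout an *open* set of games (Section 4).
3. Every hyperbolic attractor occurs in a $1-o(1)$ fraction of all $n\times n$ games (Section 5).
4. Chaos persists for multiplicative weights with arbitrarily small steps, and the main result extends to positively correlated payoffs (Section 5).

## 2 Background Material

### 2.1 Learning in Matrix Games

We use the self-play, or single-population, setting of Andrade et al. (2021). A game is a matrix $A\in\mathbb R^{n\times n}$ and a strategy is a point $x$ of the simplex $\Delta_n$. The replicator dynamics and the multiplicative weights update (MWU) are

$$\dot x_i=x_i\big((Ax)_i-x^\top Ax\big),\qquad x_i^+\propto x_i\,e^{\eta(Ax)_i}.$$

Both are unchanged by a *column shift* $A\mapsto A+\mathbf 1c^\top$. For $S\subseteq[n]$, the face $\Delta_S$ is invariant and carries the dynamics of the principal submatrix $A_S$. Exponentials of vectors and the product $\odot$ are taken entrywise.

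A *Gaussian game* has independent $N(0,1)$ entries. Positive scaling does not change replicator orbits, so this model measures the fraction of games on the unit sphere of $\mathbb R^{n\times n}$.

**Definition 1 (Regular Game).** An $s\times s$ game $B$ is *regular* if the equations $(Bx)_1=\dots=(Bx)_s$ and $\sum_ix_i=1$ have a unique solution $x(B)$, and this solution is strictly positive.

### 2.2 Attractors and Simulation

An *attractor* is a nonempty compact invariant set that is Lyapunov stable and attracts a neighborhood. In particular, its basin has positive volume.

**Definition 2 (Target).** A *target* is a map $f$ that is $C^1$ near a nonempty compact set $D\subset\mathbb R^d$ and satisfies $f(D)\subset\operatorname{int}D$. It is *hyperbolic* if it is a diffeomorphism onto its image and $\Lambda=\bigcap_{j\ge0}f^j(D)$ is a hyperbolic set.

The Smale solenoid and the Plykin attractor are chaotic examples.

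**Definition 3 (Simulation).** A game *$\epsilon$-simulates* $f$ if its replicator flow has a cross-section in the interior of the simplex with the following properties.

- The section has coordinates $(\omega,z)\in D\times Z$, where $Z$ is a compact convex neighborhood of the origin.
- The first-return map $R$ is $C^1$ and sends $D\times Z$ into its interior.
- The $\omega$-component of $R$ is within $\epsilon$ of $f(\omega)$ in $C^1(D\times Z)$.

The simulation of a hyperbolic target is *exact* if $\bigcap_jR^j(D\times Z)$ is hyperbolic and $R$ is topologically conjugate on it to $f|_\Lambda$.

The orbits through $\bigcap_jR^j(D\times Z)$ form an attractor, which we call the attractor of the simulation.

## 3 Universal Dynamics with a Single Attention Head

Factor the payoffs as $A_{ij}=\langle k_i,v_j\rangle$, with *keys* $k_i$ and *values* $v_j$ in $\mathbb R^r$. Then $x_i(t)\propto x_i(0)e^{\langle k_i,q(t)\rangle}$, where $q(0)=0$ and

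$$\dot q=\frac{\sum_jx_j(0)\,e^{\langle k_j,q\rangle}v_j}{\sum_jx_j(0)\,e^{\langle k_j,q\rangle}}.\tag{1}$$

The right-hand side is an attention head with query $q$. Its denominator affects only the speed along orbits. Following Petrov et al. (2024), we call the unnormalized sum $h(q)=\sum_je^{\langle k_j,q\rangle}v_j$ a *core head*. We need a Euclidean version of their density theorem that also controls derivatives.

**Lemma 1.** Core heads approximate every $C^1$ map in the $C^1$ norm on compact sets.

*Proof.* Scalar core heads form an algebra. They include $(e^{\delta q_l}-1)/\delta$, which tends to $q_l$ in $C^1$ as $\delta\to0$. Their closure therefore contains the polynomials, which are dense. ∎

Random control points already suffice in low rank.

**Theorem 1 (Low-Rank Games).** Let all $k_i,v_i$ be independent $N(0,I_r)$ vectors and let $x(0)$ be uniform. Fix $\epsilon>0$ and a $C^1$ vector field $F$ near a closed ball $Q\ni0$. There is $p>0$ such that, for all large $n$, with probability at least $p$, Equation (1) is a time change of $\dot q=\tilde F(q)$ with $\|\tilde F-F\|_{C^1(Q)}<\epsilon$.

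*Proof.* Take $\tilde F=n^{-1/2}\sum_je^{\langle k_j,\cdot\rangle}v_j$. Fix $m>r/2+1$, so that the Sobolev space $H^m(Q)$ embeds in $C^1(Q)$. The summands are i.i.d., centered and square integrable in $H^m(Q)$. By the Hilbert space central limit theorem, $\tilde F$ converges in law to a Gaussian measure.

The support of this measure is the closed span of the support of one summand, so it contains every core head. By Lemma 1, the open set $\{\|\cdot-F\|_{C^1}<\epsilon\}$ has positive measure. The portmanteau theorem gives the claim. ∎

For $r\ge3$, we may choose $F$ with a hyperbolic strange attractor whose basin contains $0$. Learning from uniform weights then reaches a strange attractor with probability bounded away from zero.

## 4 Universal Dynamics in an Open Set of Games

A low-rank game has many conserved quantities. A perturbation lets them drift, which gradually overwrites the programmed head. There is also a structural obstruction. In a regular game, every orbit confined to a compact subset of the interior has the same time average $x(B)$. A head that approximates an arbitrary vector field has no reason to meet this constraint.

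We address both problems by resetting the control points after each use. We first drop the normalization and allow outside control, and then remove that control.

**Definition 4 (Core and Gated Systems).** A *core system* is an equation $\dot y=b+Me^y$ on $\mathbb R^N$. A *gated system* is

$$\dot y=b(t)+M\big(a(t)\odot e^y\big),\qquad 0\le t\le1,$$

with $M$ fixed and with $a(t)\ge0$ and $b(t)$ piecewise constant.

**Lemma 2 (Hofbauer, 1981).** Index the actions of $B$ by $0,\dots,N$. In the coordinates $y_i=\log(x_i/x_0)$, the replicator flow is a time change of the core system with $b_i=B_{i0}-B_{00}$ and $M_{ij}=B_{ij}-B_{0j}$. Every core system arises in this way.

*Proof.* We have $\dot y_i=(Bx)_i-(Bx)_0=x_0\,(b+Me^y)_i$. ∎

**Lemma 3 (A Head That Resets Itself).** For every target $f$ and $\epsilon>0$, there is a gated system whose time-one map, in suitable linear coordinates $(\omega,z)$, is within $\epsilon$ of $(\omega,z)\mapsto(f(\omega),0)$ in $C^1(D\times\{|z|\le1\})$.

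The construction places three banks of control points in a ring. One bank holds the current state, the next evaluates a core head on it, and the first is then cleared. Clearing amplifies leftover errors by a large multiple of the key–value product. We pair each value with its negative, which makes this product square to zero and removes the amplification.

**Lemma 4 (Removing the Gates).** Let $\Phi$ be the time-one map of a gated system, defined on a compact set, and let $\epsilon>0$. There is a core system in variables $(\zeta,y)$ in which $\zeta$ evolves autonomously and has a hyperbolic attracting periodic orbit. During one turn of this orbit, $y$ moves, up to a translation of coordinates, by a map within $\epsilon$ of $\Phi$ in $C^1$.

Here a second core head, whose query travels around a limit cycle, generates the gate schedule. Appendix B proves both lemmas and combines them into the following result.

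**Theorem 2 (Robust Universality).** For every target $f$ and $\epsilon>0$, there are $s\ge2$ and a nonempty open set of regular $s\times s$ games that all $\epsilon$-simulate $f$. If $f$ is hyperbolic, the simulations can be taken to be exact.

## 5 Universal Dynamics in Almost Every Game

A large random matrix contains approximate copies of every small game. An attractor of such a copy will usually be repelling in the full simplex, since some outside action does better. We need a copy that resists all $n-s$ outside actions along every orbit of its attractor. The constraint on time averages now helps, because it reduces this requirement to a test at one point.

**Definition 5 (Uninvadable Face).** A set $S$ is *uninvadable* if $A_S$ is regular and $x^*=x(A_S)$, extended by zeros, satisfies $(Ax^*)_j<(Ax^*)_i$ for all $j\notin S$ and $i\in S$.

**Lemma 5.** If $S$ is uninvadable, every attractor $\Omega$ of $A_S$ in the relative interior of $\Delta_S$ is an attractor of $A$ in $\Delta_n$. This holds for both the replicator dynamics and MWU.

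*Proof.* By regularity, $\mathbf 1^\top$ and the differences of the rows of $A_S$ span $\mathbb R^s$. Hence each outside row can be written on $S$ as

$$A_{j,S}=\sum_{i\in S}\lambda_{ji}A_{i,S}-g_j\mathbf 1^\top,\qquad\sum_i\lambda_{ji}=1.$$

Multiplying by $x^*$ shows that $g_j>0$. Put $W_j=x_j/\prod_{i\in S}x_i^{\lambda_{ji}}$. Its logarithmic growth rate is $(Ax)_j-\sum_i\lambda_{ji}(Ax)_i$, multiplied by $\eta$ in the case of MWU. This expression equals $-g_j$ on $\Delta_S$, so it is at most $-g_j/2$ nearby.

Let $\hat x$ be the normalized restriction of $x$ to $S$. Near $\Omega$, the pair $(\hat x,W)$ gives smooth coordinates, and $\hat x$ follows the dynamics of $A_S$ with error $O(\max_jW_j)$. Take a small neighborhood $U$ of $\Omega$ in the face. Orbits from $\bar U$ stay near $\Omega$, and at some common time they all lie in $U$. For small $\delta$, the same holds for $U\times\{\max_jW_j<\delta\}$. Iterating gives stability and $W\to0$. Limit sets are then compact invariant subsets of the basin of $\Omega$ in the face, so they lie in $\Omega$. ∎

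**Lemma 6 (Uninvadable Copies).** Let $s\ge2$, and let $\mathcal U$ be a nonempty open set of regular $s\times s$ games that is closed under column shifts. There is $c>0$ such that, with probability $1-O((\log n)^{-(s-1)/2})$, a Gaussian game has at least $c(\log n)^{(s-1)/2}$ uninvadable sets $S$ with $A_S\in\mathcal U$.

The column means of $A_S$ do not affect the dynamics on the face, but large means protect it from invasion. The probability of sufficiently large means almost cancels the number of faces, and a power of $\log n$ remains. The proof is in Appendix C. We can now state the main result.

**Theorem 3 (Almost Every Game Is Universal).** Fix a target $f$ and $\epsilon>0$. There are $s\ge2$ and $c>0$ such that a Gaussian game $A$ has the following property with probability $1-O((\log n)^{-(s-1)/2})$. For at least $c(\log n)^{(s-1)/2}$ sets $S$ of size $s$:

- the game $A_S$ $\epsilon$-simulates $f$, exactly if $f$ is hyperbolic;
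- the attractor of this simulation is an attractor of the replicator dynamics of $A$ on $\Delta_n$.

*Proof.* Close the set from Theorem 2 under column shifts and apply Lemmas 6 and 5. ∎

By a union bound, any finite list of attractors coexists in almost every large game, and the initial weights determine which one is reached. Appendix D proves two extensions.

**Corollary 1 (Multiplicative Weights).** Fix $\bar\eta>0$. With probability tending to one, a Gaussian game has the following property for all $\eta\in(0,\bar\eta]$ simultaneously. MWU has an attractor near which every orbit has a positive Lyapunov exponent.

**Theorem 4 (Correlated Payoffs).** Fix $\Gamma\in(0,1)$. Let the pairs $(A_{ij},A_{ji})$, $i<j$, be standard Gaussian with correlation $\Gamma$, and let $A_{ii}\sim N(0,1+\Gamma)$, all independently. For every target $f$ and $\epsilon>0$, with probability tending to one, some set $S$ has the two properties in Theorem 3.

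## 6 Discussion and Conclusions

**Comparison with prior work.** The reduction of low-rank interactions to exponential sums was used by Kozlov and Vakulenko (2013), and a related embedding underlies Andrade et al. (2021). Hirota (2026) constructs games with noncomputable basin probabilities. In these works the payoffs are chosen for the desired behavior, whereas in Theorem 3 they are drawn independently of it. Iterating a map with a clocked flow is an idea due to Branicky (1995). The steps added here are the reset that makes a core head robust and the count of its uninvadable copies.

**Evolutionarily stable strategies.** Apply Lemma 6 to a small neighborhood of $-I$ and its column shifts. These games are negative definite on zero-sum vectors, so their uninvadable equilibria are evolutionarily stable. Hence a Gaussian game has, with high probability, an evolutionarily stable strategy of any fixed support size $s\ge2$. Hart et al. (2008) proved the case $s=2$, for a wider class of distributions.

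**Near-potential games.** At $\Gamma=1$ the matrix is symmetric, and $x^\top Ax$ increases along every nonconstant orbit. Theorem 4 shows that any fixed amount of independent asymmetry allows every hyperbolic attractor once the game is large.

**Limitations.** Theorem 3 concerns typical games, not typical initial conditions. Its basins have positive volume but may be very small, and the required $n$ may be enormous. We control the uniform initialization only in low rank. We also do not treat negative $\Gamma$ or two independently initialized learners. In particular, we do not prove the phase diagram predicted by Galla and Farmer (2013).

## Impact Statement

This work is theoretical. It shows that assuming random payoffs cannot by itself guarantee convergence of self-play from almost every initialization.

## A Background on Dynamical Systems

We use three standard facts.

**(H1)** A compact locally maximal hyperbolic set of a $C^1$ diffeomorphism is expansive. Sufficiently accurate pseudo-orbits near it are shadowed by orbits in it. Under a $C^1$-small perturbation, the maximal invariant set in an isolating neighborhood remains hyperbolic and conjugate to it (Katok and Hasselblatt, 1995, Chapter 18).

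**(H2)** A compact invariant set of a diffeomorphism $f$ is hyperbolic if and only if the operators $(\xi_t)\mapsto(\xi_{t+1}-Df(\omega_t)\xi_t)$, taken along its orbits, have uniformly bounded inverses on bounded two-sided sequences (Henry, 1981, Section 7.6).

**(H3)** Suppose a simple pair of eigenvalues $\mu\pm i$ crosses the imaginary axis at $\mu=0$, while all others have negative real part. If the resonant cubic coefficient on the center manifold has negative real part, there is a hyperbolic attracting periodic orbit for small $\mu>0$ (Kuznetsov, 2004, Chapters 3 and 5).

Limit cycles in Lotka–Volterra systems are classical (Hofbauer, 1981). We give an example whose hyperbolicity is easy to check.

**Lemma A.1.** Some core system has a hyperbolic attracting periodic orbit of least period one.

*Proof.* Consider $\dot y=M_0(e^y-\mathbf 1)$ on $\mathbb R^4$. Let $M_0$ be the real circulant matrix with eigenvalues $\mu\pm i$ on the vectors $(i^{\pm j})_j$, and eigenvalue $-2$ on $\mathbf 1$ and $((-1)^j)_j$. Write $y_j=\alpha+\psi i^j+\bar\psi i^{-j}+\beta(-1)^j$. At $\mu=0$, where $\alpha,\beta=O(|\psi|^2)$ on the center manifold, expansion gives

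$$\dot\alpha=-2(\alpha+|\psi|^2)+O(|\psi|^3),\qquad\dot\beta=-2\beta-\psi^2-\bar\psi^2+O(|\psi|^3),$$

$$\dot\psi=i\big(\psi+\alpha\psi+\beta\bar\psi+\tfrac12\psi|\psi|^2+\tfrac16\bar\psi^3\big)+O(|\psi|^4).$$

To second order, therefore, $\alpha=-|\psi|^2$ and $\beta=\kappa\psi^2+\bar\kappa\bar\psi^2$, with $\kappa=(-1+i)/4$. The coefficient of $\psi|\psi|^2$ is $i(\kappa-\frac12)$, whose real part is $-\frac14$. Apply (H3), and rescale $M_0$ to normalize the period. ∎

## B Robust Universality

### Proof of Lemma 3

**Control points.** By Lemma 1, choose core heads $h_1\approx f$ and $h_2,h_3\approx\mathrm{id}$ such that $\|h_3\circ h_2\circ h_1-f\|_{C^1(D)}<\epsilon/4$.

A *bank* has one coordinate for each pair $(k,v)$, where $k$ is a key used by these heads and $v\in\{\pm e_1,\dots,\pm e_d\}$. Let $K$ have the keys of these pairs as rows, and let $V$ have their values as columns. Then $V$ is surjective, and

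$$h_i(\omega)=V(a_i\odot e^{K\omega})$$

for some vectors $a_i\ge0$. The values attached to each key sum to zero, so $VK=0$. Consequently $G=KV$ satisfies $G^2=0$.

Take three banks $y_0,y_1,y_2$, with indices modulo three. For $\tau>0$, introduce coordinates $w$ by

$$y_i=Gw_{i-1}-\tau^2w_i.\tag{2}$$

The linear map $M:w\mapsto y$ is invertible, being the sum of $-\tau^2I$ and a nilpotent map. Any equation $\dot w=a(t)\odot e^y-\beta(t)$, with piecewise constant coefficients and $a\ge0$, is a gated system with this matrix $M$. Its total duration can be normalized to one by scaling $a$ and $\beta$.

**Reading bank $i$.** Run $\dot w_i=a_i\odot e^{y_i}$ for unit time, holding the other $w$'s fixed. By (2), the result is

$$w_i\mapsto w_i+a_i\odot e^{Gw_{i-1}}+O(\tau^2),$$

where the error is measured in $C^1$ on bounded sets.

**Clearing bank $i$.** Run $\dot w_i=\tau^{-2}(e^{y_i}-\mathbf 1)$ for time $T$, holding the other $w$'s fixed. Then $\dot y_i=\mathbf 1-e^{y_i}$, so

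$$e^{-y_i(T)}=\mathbf 1+e^{-T}\big(e^{-y_i(0)}-\mathbf 1\big).$$

For fixed $\tau$ and $T\to\infty$, this operation converges in $C^1$ on bounded sets to $w_i\mapsto\tau^{-2}Gw_{i-1}$.

**The schedule.** For $i=1,2,3$, read bank $i$ and then clear bank $i-1$. We first compute with $T=\infty$. Stage $i$ sends $(w_{i-1},w_i,w_{i+1})=(u,p,q)$ to

$$(w_i,w_{i+1},w_{i+2})=\big(p+a_i\odot e^{Gu}+O(\tau^2),\ q,\ \tau^{-2}Gq\big).$$

Over the three stages, the last two entries evolve as

$$(p,q)\mapsto(q,\tau^{-2}Gq)\mapsto(\tau^{-2}Gq,0)\mapsto(0,0),$$

because $G^2=0$.

Choose $V'$ so that $(V,V')$ is an invertible linear map, and use the coordinates

$$\omega=Vw_0,\qquad z=\big(L^{-1}V'w_0,\ \tau^{-3}w_1,\ \tau^{-3}w_2\big).$$

On $D\times\{|z|\le1\}$, the quantities $p$, $q$ and $\tau^{-2}Gq$ are $O(\tau)$ in $C^1$. For fixed $L$, the schedule therefore ends at

$$w_0=a_3\odot e^{Kh_2(h_1(\omega))}+O(\tau),\qquad w_1=w_2=0.$$

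Thus the new $\omega$ is $h_3(h_2(h_1(\omega)))+O(\tau)$, and the new $z$ is $O(L^{-1})+O(\tau)$, both in $C^1$. Choose $L$ large, then $\tau$ small, and then $T$ large but finite. ∎

### Proof of Lemma 4

By Grönwall's inequality, applied to the equation and to its variational equation, the time-one map depends continuously in $C^1$ on $(a,b)\in L^1$. We may therefore assume that $a$ and $b$ are smooth and 1-periodic, with $a>0$. Replacing $y$ by $y+\log a(t)$ turns the system into

$$\dot y=g(t)+Me^y,\qquad g=b+\tfrac{d}{dt}\log a.$$

This substitution is the same translation at times zero and one. It remains to generate a uniform approximation of $g$.

Let $\gamma$ evolve by the system of Lemma A.1. Its periodic orbit is an embedded circle. By the Tietze extension theorem and Lemma 1, $g(t)$ is uniformly approximated along this orbit by a core head $\sum_je^{\langle k_j,\gamma(t)\rangle}v_j$. For each key, add a coordinate satisfying

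$$\dot\sigma_j=\langle k_j,\dot\gamma\rangle+\rho(1-e^{\sigma_j}),\qquad\rho>0.$$

Since $\dot\gamma$ is affine in $e^\gamma$, the variables $\zeta=(\gamma,\sigma)$ form a core system. The quantity $\xi_j=e^{\langle k_j,\gamma\rangle-\sigma_j}$ solves the linear equation

$$\dot\xi_j=\rho\big(e^{\langle k_j,\gamma\rangle}-\xi_j\big).$$

Along the cycle, this equation has a unique periodic solution, which is positive and has multiplier $e^{-\rho}$. The system is triangular, so $\zeta$ has a hyperbolic attracting periodic orbit.

The periodic solution $\xi_j$ has the same mean $m_j$ as $e^{\langle k_j,\gamma\rangle}$, and its derivative is $O(\rho)$. Hence $m_je^{\sigma_j}\to e^{\langle k_j,\gamma\rangle}$ uniformly as $\rho\to0$. For small $\rho$, adjoining the equation $\dot y=\sum_jm_je^{\sigma_j}v_j+Me^y$ gives the required core system. ∎

### Proof of Theorem 2

**One game.** Lemmas 3 and 4 give a core system whose period map $\Phi$ along the clock orbit is $\epsilon'$-close in $C^1$ to $\Phi_0(\omega,z)=(f(\omega),0)$. Take $\epsilon'<\epsilon$ small enough that $\Phi$ sends $D\times\{|z|\le1\}$ into its interior.

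Choose a section transverse to the clock orbit, with coordinates in which the linearized return map $P$ has norm less than one. Restrict to a ball of radius $\delta$ in this section, and rescale it to the unit ball with coordinate $z_0$. As $\delta\to0$, the full return map $R$ converges in $C^1$ to $(\Phi(\omega,z),Pz_0)$. For small $\delta$, Lemma 2 therefore gives a game that $\epsilon$-simulates $f$. The maximal invariant set of $R$ lies in $\{z_0=0\}$ and coincides with that of $\Phi$.

**Exactness.** Suppose $f$ is hyperbolic. The map $\Phi_0$ is singular, so we compare orbits directly. Along $(\omega_t,0)$, with $(\omega_t)$ an orbit in $\Lambda$, the operator in (H2) for $\Phi_0$ has a uniformly bounded inverse. This follows from hyperbolicity in the $\omega$-component, while in the $z$-component the operator is a shift.

Fix a sufficiently small $\rho>0$. For small $\epsilon'$, the contraction mapping theorem gives exactly one two-sided $\Phi$-orbit within $\rho$ of each sequence $(\omega_t,0)$, and this orbit is within $O(\epsilon')$.

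Conversely, a two-sided $\Phi$-orbit in the domain has $|z_t|\le\epsilon'$, and its $\omega$-part is an $\epsilon'$-pseudo-orbit of $f$ in $D$. Since $f^j(D)$ decreases to $\Lambda$, this pseudo-orbit lies near $\Lambda$. By (H1), for small $\epsilon'$ it is $\rho/2$-close to an orbit in $\Lambda$, which is unique by expansivity.

This bijection between orbits commutes with the shift. It is continuous in the product topology by uniqueness and compactness. Both $f$ and $\Phi$ are injective, so it defines a conjugacy of their maximal invariant sets. The operators in (H2) remain uniformly invertible under the small perturbation from $\Phi_0$ to $\Phi$, and under the triangular extension by $P$. The simulation is therefore exact.

**Openness.** After a small change of the payoffs, the $\zeta$-component of each orbit from the section still follows the clock for one turn. The first-return map thus changes little in $C^1$. Simulation persists, and so does exactness by (H1).

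**Regularity.** We use the classical averaging argument (Hofbauer and Sigmund, 1998). Let $\bar x_T$ be the time average of an orbit in the attractor. The change in $\log(x_i/x_0)$ up to time $T$ is $T((B\bar x_T)_i-(B\bar x_T)_0)$, and it stays bounded. Every limit point of $\bar x_T$ is therefore a positive solution of the equations in Definition 1. That solution is unique outside the zero set of a nonzero polynomial in $B$. Removing this zero set leaves the required open set. ∎

## C Uninvadable Faces of a Gaussian Game

### Proof of Lemma 6

All constants may depend on $s$ and $\mathcal U$.

**Decomposition.** For a set $S$ of size $s$, write $A_S=B+\mathbf 1c^\top$, where $c$ is the vector of column means. Then $B$ is standard Gaussian on the space of matrices with zero column sums, and $c\sim N(0,I/s)$ is independent of $B$.

Fix a closed ball $\mathcal K\subset\mathcal U$ in that space. For $B\in\mathcal K$, put $\theta=x(B)/\|x(B)\|_2$. By compactness, all entries of $\theta$ are at least some $\theta_0>0$. The entries of $B\theta$ are equal and sum to zero, so

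$$A_S\theta=\langle c,\theta\rangle\mathbf 1.$$

Define $u$ by $\Pr(N(0,1)>u)=1/n$. Then $u\sim\sqrt{2\log n}$ and $e^{-u^2/2}\ge u/n$. Consider the events

$$F_S=\big\{B\in\mathcal K,\ \ u\le\langle c,\theta\rangle\le u+1/u,\ \ \|c-\langle c,\theta\rangle\theta\|_2\le1\big\},$$

$$E_S=F_S\cap\big\{A_{j,S}\theta<u\text{ for all }j\notin S\big\}.$$

On $E_S$, the set $S$ is uninvadable and $A_S\in\mathcal U$. Let $X=\sum_S\mathbb 1_{E_S}$.

**First moment.** Given $B$, the components of $c$ parallel and orthogonal to $\theta$ are independent. Hence

$$\Pr(F_S)\gtrsim u^{-1}e^{-s(u+1/u)^2/2}\gtrsim u^{s-1}n^{-s}.$$

Given $A_S$, the variables $A_{j,S}\theta$ for $j\notin S$ are independent standard Gaussians. Therefore $\Pr(E_S\mid F_S)=(1-1/n)^{n-s}\ge1/e$. Summing over $S$ gives

$$\mathbb EX\gtrsim u^{s-1}.\tag{3}$$

**Second moment.** The event $E_S$ depends only on the columns indexed by $S$, so disjoint sets give independent events.

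Suppose that $J=S\cap S'$ has size $t$, with $1\le t<s$, and let $\theta'$ be the vector associated with $S'$. On $F_{S'}$, every entry in column $j$ of $A_{S'}$ equals $u\theta'_j+O(1)$. The entries of $A_{S'}$ outside $J\times J$ then have squared norm

$$u^2\Big(s-t\sum_{j\in J}\theta_j'^2\Big)+O(u)\ \ge\ u^2(s-t+\theta_0^2)-O(u),$$

because $J$ omits at least one coordinate of the unit vector $\theta'$. These entries are independent of $A_S$. A chi-square tail bound with at most $s^2$ degrees of freedom gives

$$\Pr(F_{S'}\mid F_S)\le n^{-(s-t)-\theta_0^2+o(1)}.$$

For each $S$, there are $O(n^{s-t})$ such sets $S'$. Since $\Pr(F_S)\le e\Pr(E_S)$, distinct overlapping pairs contribute $o(\mathbb EX)$ in total. Thus $\operatorname{Var}X\le(1+o(1))\,\mathbb EX$. Chebyshev's inequality and (3) give $\Pr(X<\mathbb EX/2)=O(u^{-(s-1)})$, which proves the lemma. ∎

## D Additional Results

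### Proof of Corollary 1

Apply Theorem 2 to the solenoid, and fix a resulting game $B_0$. Its flow $\varphi$ has a hyperbolic attractor with a nontrivial unstable bundle. There are consequently a neighborhood $U$ with compact closure in the interior, a time $T$, and a continuous cone field with two properties:

- $\varphi^T(\bar U)\subset U$;
- $D\varphi^T$ maps the cones strictly into the cone field and expands their vectors by a factor greater than two.

Both properties are open in $C^1$. In the coordinates of Lemma 2, MWU with step $h$ is Euler's method for the replicator flow. Its $\lceil T/h\rceil$-th iterate converges to $\varphi^T$ in $C^1$ as $h\to0$. Hence that iterate has both properties for every $h\le h_0$ and every game in some neighborhood $\mathcal V$ of $B_0$.

Apply Lemma 6 to $(h_0/\bar\eta)\mathcal V$ and its column shifts. For every $\eta\le\bar\eta$, MWU has an interior attractor on the resulting face. By Lemma 5, it is also an attractor in $\Delta_n$.

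In the coordinates $(\hat x,W)$ of that lemma, the derivative along the face is block triangular, with contracting $W$-block $\operatorname{diag}(e^{-\eta g_j})$. Extend each cone by allowing $|\delta W|\le\kappa|\delta\hat x|$. For small $\kappa$, the extended cones are strictly preserved and expanded by the iterate on the attractor, and by continuity near it. Every sufficiently close orbit therefore has a positive Lyapunov exponent. ∎

### Proof of Theorem 4

Multiplying the columns of a game by positive constants changes its flow only by a time change and a translation of the coordinates in Lemma 2. Scaling column $j$ by $x(B)_j$, we may thus assume that the open set from Theorem 2 contains a game $B_0$ with uniform equilibrium.

Choose $\kappa<1$ and $\delta\in(0,1)$ with $\kappa(1+\Gamma)(1-\delta)^2>1$. Inside the open set, take a ball $\mathcal K$ around $B_0$ on which $\theta=x(B)/\|x(B)\|_2$ satisfies $\langle\mathbf 1,\theta\rangle\ge(1-\delta)\sqrt s$. Put

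$$w=\sqrt{2\kappa(1+\Gamma)(\log n)/s},$$

and let $Y$ count the sets $S$ with $A_S\in w\mathbf 1\mathbf 1^\top+\mathcal K$.

The density of a principal $t\times t$ block within bounded distance of $w\mathbf 1\mathbf 1^\top$ is

$$\exp\Big(-\frac{t^2w^2}{2(1+\Gamma)}+O(w)\Big)=n^{-\kappa t^2/s+o(1)}.$$

Hence $\mathbb EY=n^{s(1-\kappa)+o(1)}$. Disjoint principal blocks are independent. Pairs sharing $t$ indices, for $1\le t\le s$, contribute at most $n^{-t+\kappa t^2/s+o(1)}=o(1)$ to $\operatorname{Var}Y/(\mathbb EY)^2$. Thus $Y/\mathbb EY\to1$ in probability.

For a counted set, each entry of $A_S\theta$ equals $w\langle\mathbf 1,\theta\rangle+O(1)$. This exceeds $(1+\delta')\sqrt{2\log n}$ for some fixed $\delta'>0$ and all large $n$. Given $A_S$, each $A_{j,S}\theta$ with $j\notin S$ is standard Gaussian. A union bound shows that $S$ fails to be uninvadable with conditional probability $o(1)$.

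By Markov's inequality, with probability tending to one, only $o(\mathbb EY)$ counted sets fail. Lemma 5 applies to any of the remaining sets. ∎
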